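# On the Failure Rate of Exact and Robust Recovery in Plug-and-Play Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavaskar, Athalye and Chaudhury showed that Plug-and-Play compressed sensing with a linear denoiser $W$ of rank $r$ succeeds almost surely from $m\ge r$ Gaussian measurements. For random signs, their guarantee needs about $61r+24\ln(2/\beta)$ measurements to reach failure probability $\beta$. We determine the exponential rate of failure for every such denoiser and every subgaussian entry distribution. Let $\rho_W$ be the supremum, over nonzero vectors in the range of $W$, of the probability that one measurement annihilates the vector. For each $q>0$, the failure probability lies between $\rho_W^m$ and $m^C\rho_W^m+q^m$ once $m\ge r+C$, where $C$ depends only on $q$ and the distribution. We also prove robust recovery for all $m\ge r$, with error amplification of order $m/(m-r+1)$ and an exceptional probability whose exponential base is optimal in the worst case. For some distributions, this base drops when $m$ increases from $r$ to $r+1$. None of the results requires incoherence of $W$ or a bound on the ambient dimension.

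## 1. Introduction

In compressed sensing, a signal $\xi\in\mathbb R^n$ is to be estimated from
$$\mathbf b=A\xi+\eta,$$
where $A\in\mathbb R^{m\times n}$ is random and $\eta$ is noise. Plug-and-Play (PnP) methods [2] supply the missing prior information by running a denoiser inside a proximal algorithm.

Suppose that the denoiser is a symmetric matrix $W$ with spectrum in $[0,1]$. It is then the proximal map of the function equal to $\frac12x^\top(I-W)W^\dagger x$ on the range $\mathcal R(W)$ and to $+\infty$ elsewhere [3]. This led Gavaskar, Athalye and Chaudhury [1] to the programs
$$\min\ x^\top(I-W)W^\dagger x\quad\text{s.t.}\quad Ax=A\xi,\quad x\in\mathcal R(W),\tag{$P_0$}$$
$$\min\ x^\top(I-W)W^\dagger x\quad\text{s.t.}\quad \|Ax-\mathbf b\|\le\delta,\quad x\in\mathcal R(W).\tag{$P_\delta$}$$

For Gaussian $A$, they located the transition to exact recovery at $m=r:=\operatorname{rank}W$. That argument needs a density. For Rademacher $A$, their Theorem 2.5 gives exact recovery with probability $1-\beta$ when, approximately,
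$$m\ge 60.8\,r+24.4\ln(2/\beta).\tag{1}$$
Their robust guarantee, Theorem 2.6, has a similar requirement. They found these bounds to be loose in experiments and left their improvement open.

This leaves two questions.

1. **Exact recovery.** For a given denoiser, what is the probability that $(P_0)$ fails?
2. **Robust recovery.** Does $(P_\delta)$ remain stable down to $m=r$, and with what probability?

Sharp answers are known from random matrix theory when $\mathcal R(W)$ is a coordinate subspace [5–9]. For a general denoiser, the restriction of $A$ to $\mathcal R(W)$ has dependent entries, and those results do not apply.

Our main result, Theorem 2.1, says that after a bounded number of extra measurements, the failure rate on the whole of $\mathcal R(W)$ is governed by its worst single vector. Theorem 2.3 answers the second question. Theorem 2.4 gives the worst-case exponential rates below, at and above $m=r$.

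Section 2 contains the statements and Section 3 their proofs, with auxiliary results in the Appendix. Section 4 works out examples. Section 5 compares the results with earlier work and identifies the borrowed techniques.

## 2. Exact and Robust Recovery

Let $A=G/\sqrt m$, where the entries of $G$ are independent copies of a variable $\zeta$ satisfying
$$\mathbb E\zeta=0,\qquad \mathbb E\zeta^2=1,\qquad \mathbb Ee^{s\zeta}\le e^{\sigma^2s^2/2}\quad(s\in\mathbb R).\tag{2}$$
The letter $a$ denotes a vector of independent copies of $\zeta$, of whatever length is needed. The denoiser $W$ is fixed and has rank $r\ge1$. A denoiser independent of $A$ is covered by conditioning. Constants may depend on the law of $\zeta$, but never on $n$, $m$, $r$ or $W$.

Let $P_{\rm fail}(W,m)$ be the probability that some $\xi\in\mathcal R(W)$ is not the unique minimizer of $(P_0)$. This happens exactly when $A$ is not injective on $\mathcal R(W)$. Define
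$$\rho_W=\sup_{0\ne x\in\mathcal R(W)}\mathbb P(\langle a,x\rangle=0).$$

**Theorem 2.1.** *For each $q\in(0,1)$ there is a constant $C$ such that, for every $W$ and every $m\ge r+C$,*
$$\rho_W^m\ \le\ P_{\rm fail}(W,m)\ \le\ m^C\rho_W^m+q^m .$$

Taking $q=\alpha/2$ and enlarging $C$ gives the following.

**Corollary 2.2.** *For each $\alpha\in(0,1)$ there is a constant $C$ such that $\rho_W\le P_{\rm fail}(W,m)^{1/m}\le\rho_W+\alpha$ for every $W$ and every $m\ge r+C$.*

Thus, provided $\rho_W+\alpha<1$, condition (1) can be replaced by
$$m\ge\max\Big\{r+C,\ \frac{\ln(1/\beta)}{\ln(1/(\rho_W+\alpha))}\Big\}.\tag{3}$$
The same condition with $C=\alpha=0$ is necessary. Section 4 shows that the extra measurements in Theorem 2.1 cannot be dispensed with.

We next allow every $m\ge r$ and seek bounds that hold for all denoisers. With $\zeta'$ an independent copy of $\zeta$, put
$$p=\sup_b\mathbb P(\zeta=b),\qquad \rho=\max\{\mathbb P(\zeta=0),\ \mathbb P(\zeta=\zeta')\}.$$
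Then $p^2\le\rho\le p<1$. For random signs, $p=\rho=1/2$.

**Theorem 2.3.** *Let $d=m-r+1\ge1$. Suppose that $q>p$ if $m=r$, and that $q>\rho$ if $m>r$. There is a constant $C$, depending only on $q$ and $\zeta$, such that for all $\varepsilon\ge0$,*
$$\mathbb P\Big(\min_{x\in\mathcal R(W),\,\|x\|=1}\|Ax\|\le\frac{\varepsilon d}{m}\Big)\le(C\varepsilon)^d+Cq^m.\tag{4}$$
*Moreover, fix $\xi\in\mathbb R^n$ and $\varepsilon\in(0,1]$. With probability at least $1-(C\varepsilon)^d-Cq^m$, simultaneously for all $\eta$ and $\delta$, every minimizer $x^*$ of $(P_\delta)$ satisfies*
$$\|x^*-\xi\|\le\frac{m}{\varepsilon d}\Big(C\operatorname{dist}(\xi,\mathcal R(W))+\delta+\|\eta\|\Big).\tag{5}$$

The scale $d/m$ in (4) is the same as for Gaussian matrices [5]. The next theorem shows that neither $p$ nor $\rho$ can be lowered. It also extends the impossibility result [1, Theorem 2.1] beyond Gaussian measurements.

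**Theorem 2.4.** *In the following statements, suprema are over denoisers of rank $r$, and $2\le r<n$.*

1. *If $m>r$ and $q>\rho$, then $\rho^m\le\sup_WP_{\rm fail}(W,m)\le C_qq^m$.*
2. *If $m=r$ and $q>p$, then $p^{r+1}\le\sup_WP_{\rm fail}(W,m)\le C_qq^r$.*
3. *If $1\le m<r$ and $q>p$, then*
$$(1-p)p^r\le\sup_W\ \sup_{\xi\in\mathcal R(W),\,W\xi\ne\xi}\mathbb P\big(\xi\text{ minimizes }(P_0)\big)\le C_qq^r.$$

**Remark 2.5.** Fixing the signal does not change $P_{\rm fail}$ for almost every signal. Indeed, suppose $0\ne v\in\mathcal R(W)\cap\ker A$, and put $v'=(I-W)W^\dagger v\in\mathcal R(W)$. Then $\xi$ can be the unique minimizer only if $v'\neq0$ and $\xi\perp v'$. Such signals form a null set in $\mathcal R(W)$, so Fubini's theorem applies.

## 3. Proofs of Main Results

### 3.1. Notation and a bound on kernel vectors

Write $E=\mathcal R(W)$, and let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of $E$. The rows $X_1,\dots,X_m$ of $B=GU$ are independent copies of the isotropic vector $X=U^\top a$. For an index set $J$, the matrix $B_J$ consists of the rows in $J$. Let $\mathcal L(Z,t)=\sup_b\mathbb P(|Z-b|\le t)$. Unnumbered constants $c,C$ may change from line to line.

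We use three standard facts.

- **(S1)** There is $K\ge1$ with $\mathbb P(\|X\|>K\sqrt r)\le e^{-r}$. For each $M$ there is $K_1\ge1$ with $\mathbb P(\|B\|>K_1\sqrt m)\le e^{-Mm}$ whenever $m\ge r$ [10, Chapter 4].
- **(S2)** By the Berry–Esseen theorem, $\mathcal L(\langle a,x\rangle,t)\le C_1(t+\|x\|_\infty)/\|x\|$.
- **(S3)** By the Kolmogorov–Rogozin inequality [11], $\mathcal L(\langle a,x\rangle,t)\le C_1/\sqrt k$ if $k$ entries of $x$ have modulus at least $t>0$.

Fix parameters $\rho<\lambda<\vartheta<1$ and $\gamma\in(0,1]$. Call $v\in\mathbb R^r$ *light* if
$$\|v\|\le K\sqrt r\quad\text{and}\quad\mathbb P(\|X-v\|\le4)\le\lambda^r,$$
and *heavy* otherwise. The function
$$N(y)=\Big(\sum_{i=1}^n\min\{(Uy)_i^2,1/r\}\Big)^{1/2}$$
is $1$-Lipschitz on $\mathbb R^r$. A unit vector $x$, or its image $Ux$, is *spread* if $N(x)\ge\gamma$, and *compressible* otherwise.

For $b\in\mathbb R$ and a unit vector $u\in\mathbb R^r$, set
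$$f_{b,u}(y,t)=\mathbb E\Big[\mathbf 1_{\{X\text{ light}\}}\,(1+\langle X,u\rangle^2)\,e^{-(\langle X,y\rangle-b)^2/2t^2}\Big],\qquad F(y,t)=\sup_{b,u}f_{b,u}(y,t).$$
The function $F$ is at most $2$ and is nondecreasing in $t$. Given $L$ and $t_*$, call a unit vector $x$ *regular* if
$$F(y,t)\le Lt\quad\text{whenever } t\in\{t_*,2t_*,4t_*,\dots\}\text{ and }\|y-x\|\le t.$$

The following proposition, proved in Appendix A.2, is used for both Theorem 2.1 and Theorem 2.3.

**Proposition 3.1.** *There is $L=L(\zeta,\gamma)\ge1$ with the following property. Fix $K_1\ge1$, $k\ge0$ and $M>0$. Let $r$ be sufficiently large, $r\le m\le2r$, $m'\le m$, and $t_*\in[\vartheta^r,1]$. Let $V\subset\mathbb R^m$ be a fixed subspace of dimension at most $k$.*

*Let $\mathcal K$ be the set of spread unit vectors $x$ for which $Bx$ agrees with some vector of $V$ on at least $m'$ light rows. Then*
$$\mathbb P\big(\|B\|\le K_1\sqrt m,\ \mathcal K\text{ contains an irregular vector}\big)\le e^{-Mr}\,t_*^{-(r+k-m')_+},\tag{6}$$
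$$\mathbb P\big(\|B\|\le K_1\sqrt m,\ \mathcal K\text{ contains a regular vector}\big)\le C_2^m\,t_*^{\,m'-r-k},\tag{7}$$
*where $C_2$ depends only on $\zeta,\gamma,K_1,k$.*

### 3.2. Proof of Theorem 2.1

The lower bound follows from $\mathbb P(Gx=0)=\mathbb P(\langle a,x\rangle=0)^m$.

For the upper bound, choose $\mu\in(0,1)$ with $4\sqrt{2C_1\mu}\le q/2$, and put $k=\lceil\mu^{-2}\rceil$. By enlarging the final constant $C$, we may assume that $m$ is large. We treat separately the vectors of $E\cap\ker G$ with at most $k$ nonzero entries and those with more.

**Step 1: sparse kernel vectors.** Choose $r$ coordinates onto which $E$ projects bijectively. Considering supports within these coordinates shows that the $k$-sparse vectors of $E$ lie in at most $m^k$ subspaces of $E$, each of dimension at most $k$.

Fix one such subspace and expose the rows of $G$ in order. The dimension of the kernel within the subspace drops at most $k$ times. If the final kernel is nonzero, then at least $m-k$ rows annihilate the current nonzero kernel. Each does so with conditional probability at most $\rho_W$. Hence a nonzero $k$-sparse kernel vector exists with probability at most
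$$m^{2k}\rho_W^{m-k}\le m^{2k+1}\rho_W^m+q^m/2.$$
The last inequality follows by considering $\rho_W\ge q/2$ and $\rho_W<q/2$ separately.

It remains to find a constant $d_0$ such that, for $m\ge r+d_0$, a kernel vector with more than $k$ nonzero entries exists with probability at most $q^m/2$. This event grows with $E$. After appending independent columns to $G$ if necessary, we may enlarge $E$ and assume that $r=m-d_0$.

**Step 2: removing large coordinates.** For $T\subset[n]$, let $E_T=\{x_{T^c}:x\in E\}$. Call $i\notin T$ *prominent for $T$* if some unit vector of $E_T$ has its $i$th entry larger than $\mu$ in modulus. The orthogonal projection onto $E_T$ has trace at most $r$, so at most $r/\mu^2$ indices are prominent.

Let $\mathcal T$ consist of the sets obtained from $\emptyset$ by successively adding at most $k$ prominent indices. This family is deterministic, and
$$|\mathcal T|\le(1+r/\mu^2)^k.$$

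Suppose $x\in E\cap\ker G$ has more than $k$ nonzero entries. Start with $T=\emptyset$. As long as $|T|<k$ and some $i\notin T$ has $|x_i|>\mu\|x_{T^c}\|$, add $i$ to $T$. At the end, $T\in\mathcal T$ and $x_{T^c}\ne0$. Rescale $x$ and write $x=(y,v)$, where $y=x_T$ and $v\in E_T$ is a unit vector. Then
$$|y_i|\ge\mu\ \ (i\in T),\qquad\text{and either }|T|=k\text{ or }\|v\|_\infty\le\mu.\tag{8}$$
By (S2) and (S3), every pair $(y,v)$ satisfying (8), with $\|v\|=1$, obeys
$$\mathbb P\big(|\langle a,(y,v)\rangle|\le\mu\big)\le2C_1\mu.\tag{9}$$

Fix $T\in\mathcal T$. From now on, apply the notation of Section 3.1 to $E_T$ and to the columns of $G$ outside $T$. The dimension $r_T$ of $E_T$ lies in $[r-k,r]$. Choose $K_1$ so that $\|B\|\le K_1\sqrt m$ outside an event of probability $(q/2)^m$, and work under this norm bound.

**Step 3: compressible $v$.** By Lemma A.3, we can choose $\gamma$ so that the compressible vectors $v$ allowed by (8) contain a $\mu/(2K_1)$-net of size at most $2^m$. Let $v_0$ be a net point close to $v$. Then $\|G(y,v_0)\|\le\mu\sqrt m/2$. Therefore at least $3m/4$ rows $a_j$ of $G$ satisfy
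$$|\langle a_j,(y,v_0)\rangle|\le\mu.\tag{10}$$

The vector $y$ can be arbitrarily large, so we cannot place it in a net. Instead, keep $v_0$ and the signs $\epsilon_i$ of the $y_i$ fixed. The valid inequalities (10), together with $\epsilon_iy_i\ge\mu$, define a nonempty polyhedron in $\mathbb R^T$ that contains no line. Replace $y$ by a vertex of this polyhedron. It is the unique solution of $|T|$ equations chosen from
$$\epsilon_iy_i=\mu,\qquad\langle a_j,(y,v_0)\rangle=\pm\mu.$$

There are at most $2^k(2m+k)^k$ choices of signs and equations. For each choice, condition on the at most $k$ rows involved. Discard the choice unless it determines a unique $y$ satisfying (8). At least $m/2$ of the other rows must satisfy (10), and these rows are independent of $y$. By (9), the total probability is at most
$$2^m\cdot2^k(2m+k)^k\cdot2^m(2C_1\mu)^{m/2}\le2^k(2m+k)^k(q/2)^m.$$

**Step 4: spread $v$.** Fix any $\rho<\lambda<\vartheta<1$. By Lemma A.4, there is a constant $k_0$ such that $B$ has at most $k_0$ heavy rows, except with probability $(q/2)^m$.

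Condition on the columns of $G$ indexed by $T$, and let $V$ be their span. The relation $G(y,v)=0$ says that $B$ maps the coordinate vector of $v$ into $V$. Apply Proposition 3.1 with $m'=m-k_0$ and $t_*=\vartheta^{r_T}$. If $d_0>k+k_0$ and $m$ is large, then $r_T\ge m/2$, and (6) and (7) sum to at most
$$e^{-Mm/2}+\big(C_2\,\vartheta^{(d_0-k-k_0)/2}\big)^m.$$
Neither $C_2$ nor $k_0$ depends on $d_0$. We can therefore choose $M$ and $d_0$ to make both terms at most $(q/2)^m$.

Summing Steps 3 and 4 and the exceptional events over $T\in\mathcal T$ gives a polynomial in $m$ times $(q/2)^m$. This is at most $q^m/2$ for large $m$. ∎

### 3.3. Proof of Theorem 2.3

We may assume that $q<1$ and that $m$ is large. The event in (4) is $s_{\min}(B)\le\varepsilon d/\sqrt m$.

Choose $\rho<\lambda<\lambda_1<\vartheta<q$, with $\vartheta>p$ when $m=r$. Choose $p_1>p$ such that $p_1<\vartheta$ when $m=r$, and $p_1^2<\vartheta$ when $m>r$. Lemmas A.1(iii) and A.2 give $\tau_1\in(0,1)$ with
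$$\mathbb P(\|X\|\le\tau_1\sqrt r)\le p_1^r.$$
Call a row *short* if its norm is at most $\tau_1\sqrt r$. In Steps 1–3 we prove that, for $d\le m/8$,
$$\mathbb P\big(s_{\min}(B)\le\varepsilon d/\sqrt m,\ \text{no row is short}\big)\le(C\varepsilon)^d+(Cm/d)^{2d}\vartheta^m.\tag{11}$$
Throughout, $J$ denotes a subset of $[m]$ of size $2d-1$. Thus $|J^c|=r-d\ge m/2$.

**Step 1: exceptional events.** By (S1) and Lemma A.4, there are $K_1$ and $k_0$ such that, except with probability $2\vartheta^m$, we have $\|B\|\le K_1\sqrt m$ and at most $k_0$ rows are heavy.

Lemma A.1(ii) gives $\tau_0>0$ such that $\mathbb P(|\langle X,x\rangle|\le\tau_0)\le\lambda$ for every unit $x$. By Markov's inequality,
$$\mathbb P(\|B_{J^c}x\|\le\tau\sqrt m)\le e^{\alpha\tau^2m}(\lambda+e^{-\alpha\tau_0^2})^{r-d}\le\lambda_1^{r-d},$$
if we take $\alpha$ large and then $\tau\le\tau_1/2$ small.

Put $\kappa=\tau_1/(4K_1)$. Suppose a unit vector $z\in\mathbb R^m$ is at distance at least $\kappa$ from every $\pm e_j$. After decreasing $\tau$, Lemmas A.1(i) and A.2 give
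$$\mathbb P(\|B^\top z\|\le\tau\sqrt m)\le\lambda_1^r.$$
If instead $z$ is within $\kappa$ of some $\pm e_j$ and no row is short, the norm bound gives
$$\|B^\top z\|>\tau_1\sqrt r-\tau_1\sqrt m/4\ge\tau\sqrt m/2.$$

Apply Lemma A.3 to $U$ and to the $m\times m$ identity matrix. For small $\gamma$, the compressible $x$, and the compressible $z$ far from all $\pm e_j$, contain $\tau/(2K_1)$-nets of size at most $(\vartheta/\lambda_1)^{m/2}$. Take a union bound over these nets and over $J$. Outside an event of probability $(Cm/d)^{2d}\vartheta^m$, the absence of short rows then implies two properties:

- **(a)** Every unit vector in every $\ker B_{J^c}$ is spread.
- **(b)** Every unit $z$ with $\|B^\top z\|\le\tau\sqrt m/2$ satisfies $\sum_j\min\{z_j^2,1/m\}\ge\gamma^2$.

Now use (6) with $k=0$, $m'=r-d-k_0$ and $t_*=\vartheta^{r/d}$. Its right side is at most $e^{-Mr}\vartheta^{-(1+k_0)r}\le\vartheta^m$ for large $M$. Thus we may also assume:

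- **(c)** Every unit vector $x$ in every $\ker B_{J^c}$ satisfies $F(x,t)\le2Lt$ for all $t\ge t_*$.

**Step 2: a small singular value is visible in many blocks.** By enlarging $C$, we may assume $\varepsilon\le\min\{\tau,\gamma\}/2$. Put $t=\max\{2\varepsilon/\gamma,t_*\}\le1$.

For each $J$, choose a $d$-dimensional subspace $H_J\subset\ker B_{J^c}$ as a measurable function of $B_{J^c}$. Let $\mathcal E_J$ be the event that

- all rows in $J$ are light;
- $F(x,t)\le2Lt$ for all unit $x\in H_J$;
- $\|B_Jx\|\le t\sqrt d$ for some unit $x\in H_J$.

Assume the conclusions of Step 1, and suppose $s:=s_{\min}(B)\le\varepsilon d/\sqrt m$. We claim that $\mathcal E_J$ holds for at least $c^d\binom m{2d-1}$ sets $J$.

In a full singular value decomposition of $B$, let $y$ be the $r$th left singular vector, and let $Y'$ consist of the $d-1$ subsequent ones. Put $Y=[Y',y]$. Then $B^\top Y'=0$ and $\|B^\top y\|=s$. In particular, (b) applies to every unit vector in the range of $Y$.

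Let $I$ be the set of $j$ such that $X_j$ is light and the $j$th row of $Y$ has squared norm at most $4d/(\gamma^2m)$. Then $|I^c|\le k_0+\gamma^2m/4\le\gamma^2m/2$. By (b), all eigenvalues of $Y_I^\top Y_I$ are at least $\gamma^2/2$.

For $S\subset[m]$, write $D_S=\det(Y_S^\top Y_S)$ and $D'_S=\det(Y_S'^\top Y'_S)$, an empty determinant being $1$. When $D_S>0$, the ratio $D_S/D_S'$ is the squared distance from $y_S$ to the range of $Y_S'$. In particular, $D_I/D_I'\ge\gamma^2/2$. The Cauchy–Binet formula gives
$$\sum_{J\subset I}D_J=\binom{|I|-d}{d-1}D_I,\qquad\sum_{J\subset I}D_J'=\binom{|I|-d+1}{d}D_I'.$$
The ratio of these sums is at least $\gamma^2d/(2m)$.

Call $J\subset I$ *good* if $D_J>\frac{\gamma^2d}{4m}D_J'$. Good sets carry at least half of the first sum, which is at least $(m/4d)^{d-1}(\gamma^2/2)^d$. On the other hand, the AM–GM inequality gives $D_J\le(8d/\gamma^2m)^d$. Hence the number of good sets is at least
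$$\frac12\Big(\frac m{4d}\Big)^{d-1}\Big(\frac{\gamma^4m}{16d}\Big)^d\ge c^d\binom m{2d-1}.$$

It remains to verify the last condition of $\mathcal E_J$ for good $J$.

If $s=0$, then $Y^\top B=0$. So $B_JH_J$ is orthogonal to the $d$-dimensional range of $Y_J$ in $\mathbb R^{2d-1}$. Hence $B_J$ has a nonzero kernel vector in $H_J$.

If $s>0$, then $\ker B^\top$ is the range of $Y'$. Since $Y_J'$ is injective, the rows of $B_{J^c}$ are linearly independent, and so $H_J=\ker B_{J^c}$. Take the component of $y_J$ orthogonal to the range of $Y_J'$, normalize it, and extend it by zeros to a unit vector $z\in\mathbb R^m$. Then $z=Bv$ for some $v\in H_J$, and
$$s\|v\|\ge\langle z,y\rangle\ge\tfrac\gamma2\sqrt{d/m}.$$
Thus $\|B_Jv\|/\|v\|\le2\varepsilon\sqrt d/\gamma\le t\sqrt d$. This proves the claim.

**Step 3: the probability of one block.** Condition on $B_{J^c}$, and suppose the second condition of $\mathcal E_J$ holds. Let $u_1,\dots,u_d$ be an orthonormal basis of $H_J$, and let $\Gamma=B_J[u_1,\dots,u_d]$. By Hadamard's inequality,
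$$\Delta:=\det(I+\Gamma^\top\Gamma/d)=\det(I+\Gamma\Gamma^\top/d)\le\prod_{j\in J}\omega_j,\qquad\omega_j:=\frac1d\sum_{i=1}^d\big(1+\langle X_j,u_i\rangle^2\big).$$

Let $h\sim N(0,I_d/d)$, and suppose $s_{\min}(\Gamma)\le t\sqrt d$. Integrate in the basis of right singular vectors of $\Gamma$, restricting the coordinate of the least singular direction to $[1,2]$. That coordinate contributes at least $e^{-5d}$. Each other singular value $s_i$ contributes $(1+s_i^2/dt^2)^{-1/2}\ge t(1+s_i^2/d)^{-1/2}$. Therefore
$$\mathbb E_h\big[\mathbf 1_{\{\|h\|\ge1\}}e^{-\|\Gamma h\|^2/2t^2}\big]\ge e^{-5d}t^{d-1}\Delta^{-1/2}.$$

Multiply by $\prod_{j\in J}\omega_j\mathbf 1_{\{X_j\text{ light}\}}$ and average over the rows in $J$. For fixed $h$ with $\|h\|\ge1$, each row contributes at most $2Lt$ to the left side. Hence
$$\mathbb P(\mathcal E_J)\le e^{5d}t^{1-d}(2Lt)^{2d-1}\le(Ct)^d.$$
Now apply Markov's inequality to the number of events $\mathcal E_J$ that occur. Since $t^d\le(2\varepsilon/\gamma)^d+\vartheta^r$, Steps 1 and 2 give (11).

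**Step 4: short rows.** If $m=r$, a short row occurs with probability at most $m\vartheta^m$.

Suppose $m>r$, and put $\pi=mp_1^r\le1$. Two short rows occur with probability at most $\pi^2\le m^2\vartheta^r$. If exactly one row is short, delete it. The remaining matrix is independent of that row, has no short row, and has least singular value at most $2\varepsilon(d-1)/\sqrt{m-1}$. By (11), this case has probability at most
$$\pi(C\varepsilon)^{d-1}+(Cm/d)^{2d}\vartheta^m.$$
Since $d\ge2$, we have $\pi(C\varepsilon)^{d-1}\le(C\varepsilon)^d+\pi^d\le(C\varepsilon)^d+\pi^2$. Thus (11) holds without the restriction on short rows, with a larger $C$.

**Step 5: all values of $m$.** Choose $c_0\in(0,1/8)$ with $(C/c_0)^{2c_0}\vartheta\le q$. Then Step 4 proves (4) for $d\le c_0m$.

For $d>c_0m$, put $d'=\lfloor c_0m\rfloor\ge\max\{2,c_0m/2\}$. Enlarge $E$ to dimension $m-d'+1$, appending columns to $G$ if needed. This can only decrease the least singular value. Choose a constant $\varepsilon_0>0$ with $(C\varepsilon_0)^{c_0/2}\le q$. The case already proved gives
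$$\mathbb P\big(s_{\min}(B)\le\varepsilon_0d'/\sqrt m\big)\le(C+1)q^m.$$
This implies (4) for $\varepsilon\le\varepsilon_0c_0/2$. For larger $\varepsilon$, (4) is trivial after enlarging $C$.

**Step 6: the recovery error.** We argue as in [1]. Let $\hat\xi$ be the projection of $\xi$ onto $E$. By (S1) in dimension one, $\|A(\xi-\hat\xi)\|\le C\|\xi-\hat\xi\|$ except with probability $q^m$. Outside this event and the event in (4),
$$\frac{\varepsilon d}m\|x^*-\hat\xi\|\le\|A(x^*-\hat\xi)\|\le\delta+\|\eta\|+C\|\xi-\hat\xi\|.$$
Since $\varepsilon d/m\le1$, the triangle inequality gives (5). ∎

### 3.4. Proof of Theorem 2.4

The upper bounds in parts 1 and 2 are (4) with $\varepsilon=0$.

For the lower bound in part 1, take a denoiser whose range contains $e_1$ and $e_1-e_2$. Then $\rho_W\ge\rho$.

For part 2, let $W$ project onto the vectors supported on $[r+1]$ whose entries sum to zero. With probability at least $p^{r+1}$, the first row of $G$ is constant on $[r+1]$. In that case $X_1=0$ and $B$ is singular.

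For part 3, put $g=U^\top(I-W)W^\dagger\xi$. Diagonalizing $W$ shows that $g\neq0$. By convexity, $\xi$ minimizes $(P_0)$ exactly when $g\perp\ker B$, that is, when $g$ lies in the row space of $B$. Append independent rows until there are $r-1$. If $g$ lies in their span, their projections onto $g^\perp$ are linearly dependent. By (4), applied to the $(r-1)$-dimensional subspace $U(g^\perp)$, this has probability at most $Cq^{r-1}$.

For the lower bound, assume $p>0$ and take $W=\frac12\operatorname{diag}(I_r,0)$, so that $g=(\xi_1,\dots,\xi_r)$. If a largest atom is nonzero, take $\xi=e_1+\dots+e_r$. Otherwise take $\xi=e_1$. In either case, $X_1$ is a nonzero multiple of $g$ with probability at least $(1-p)p^r$. ∎

## 4. Examples

**Sensing distributions.** Table 1 lists the worst-case bases from Theorem 2.4. In the last row, a single extra measurement changes the exponential rate.

*Table 1. Worst-case base of the failure probability.*

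| Law of $\zeta$, after standardization | $m=r$ | $m>r$ |
|---|---|---|
| Gaussian | $0$ | $0$ |
| Rademacher | $1/2$ | $1/2$ |
| $0,\pm1$ with masses $2/3,1/6,1/6$ | $2/3$ | $2/3$ |
| Bernoulli$(1/4)$ | $3/4$ | $5/8$ |

**Block averaging.** Let $\zeta$ be Rademacher, and let $W$ average over disjoint blocks of even size $k$. Conditioning on all blocks but one gives $\rho_W\le2^{-k}\binom k{k/2}$, and the indicator of a block attains this value. For $8\times8$ image blocks, $\rho_W\approx0.099$. Condition (3) then becomes $m\ge\max\{r+C,\ 0.44\ln(1/\beta)\}$. For general $W$, (S2) gives $\rho_W\le C_1\max_i\|U^\top e_i\|$.

**Extra measurements are needed in Theorem 2.1.** Let $\zeta$ be Rademacher, and let $\mathcal R(W)$ be a generic $r$-dimensional subspace of $\mathbb R^{2r}$, with $r\ge2$. Its nonzero vectors have more than $r$ nonzero entries, so $\rho_W\le C_1/\sqrt r$ by (S3). However, the first $d+1$ rows of $G$ coincide with probability $4^{-rd}$, and then recovery fails. Letting $r\to\infty$ shows that the required excess $m-r$ must grow at least like $\ln(1/q)$.

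## 5. Discussion

### 5.1. Relation to Existing Work

Theorems 2.1, 2.3 and 2.4(3) strengthen or extend Theorems 2.5, 2.6 and 2.1 of [1], respectively. For nonlinear denoisers, recovery has been studied under a restricted eigenvalue assumption [18].

The closest probabilistic results concern coordinate subspaces. Rudelson and Vershynin [5] proved (4) in that case, with an unspecified exponential base. For square matrices, Tikhomirov [6] obtained the base $1/2$ for signs, and Jain, Sah and Sawhney [7] treated finitely supported laws. Hu, Song and Wu [8] recently found the exact singularity asymptotics for uniform laws. Gong [9] obtained the coefficient one in the linear term for signs, together with the optimal base. These square-matrix results are finer than ours in their setting. They do not cover general subspaces, where the answer can differ: for finitely supported $\zeta$, the base at $m=r$ is $\rho$ on a coordinate subspace but $p$ in the worst case.

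For general subspaces, embedding theorems such as [15] allow $m\ge(1+\alpha)r$ with fixed $\alpha>0$. Letwin and Polavarapu [16] study the product of a square random matrix and a fixed invertible matrix. One can also condition on $n-r$ columns of $G$ and apply rank bounds for independent entries, such as [17]. That reduction discards the structure of $W$, so it does not detect $\rho_W$. It also does not preserve singular values.

Several of our techniques are borrowed.

- The decomposition into compressible and spread vectors follows [4].
- Proposition 3.1 is a form of Tikhomirov's inversion of randomness [6].
- High Fourier moments were introduced into that argument in [8]. The version with a Gaussian direction and dyadic frequency bands appears in [9]. Lemma A.5 adapts it to projected vectors and general laws.
- Discarding a bounded number of atypical rows is in the spirit of [7].
- The determinant sums in Section 3.3 come from volume sampling [13].
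- The vertex argument in Section 3.2 is a form of sample compression [19].
- Lemma A.2 uses the determinant potential familiar from self-normalized bounds [14]. The corresponding inequality in [12] loses a constant factor in the base, which would be too costly here.

### 5.2. Closing Remarks and Future Work

Our constants are not explicit, so we make no numerical claim for the ranks used in the experiments of [1]. As in [1], the denoiser must be independent of the sensing matrix.

Two questions remain. The first is to find the rate for an individual denoiser when $m-r$ is smaller than the constant in Theorem 2.1; the last example of Section 4 shows that relations among rows then matter. The second is to replace the worst-case base in (4) by one adapted to $W$.

## Appendix A

### A.1. Auxiliary Results

**Lemma A.1.** *Let $\lambda>\rho$ and $\kappa>0$. For sufficiently small $\tau>0$, the first two statements below hold in every dimension.*

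*(i) $\mathcal L(\langle a,z\rangle,\tau)\le\lambda$ for every unit $z$ at distance at least $\kappa$ from all $\pm e_j$.*

*(ii) $\mathbb P(|\langle a,z\rangle|\le\tau)\le\lambda$ for every unit $z$.*

*(iii) Moreover, $\mathcal L(\zeta,\tau)\to p$ as $\tau\to0$.*

*Proof.* (i) Order the entries of $z$ by decreasing modulus. Then $\sum_{j\ge2}z_j^2\ge1-|z_1|\ge\kappa^2/2$. If $|z_2|\le\mu$, condition on the first summand and apply (S2). This gives the bound $\sqrt2C_1(\tau+\mu)/\kappa$, which is at most $\lambda$ for small $\mu$ and $\tau$.

Fix this $\mu$. In the remaining case, it suffices to show that $\mathcal L(z_1\zeta+z_2\zeta',\tau)\le\lambda$ for small $\tau$, uniformly over $\mu\le|z_1|,|z_2|\le1$. Otherwise there are counterexamples with $\tau\to0$. Their centres $b$ are bounded by Chebyshev's inequality. Passing to a convergent subsequence gives $\mathbb P(z_1\zeta+z_2\zeta'=b)\ge\lambda$ with $z_1z_2\ne0$. But Cauchy–Schwarz bounds this probability by $\sum_x\mathbb P(\zeta=x)^2\le\rho$, a contradiction. The same compactness argument proves (iii).

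(ii) Choose $\tau'>0$ with $\mathbb P(|\zeta|\le2\tau')<\lambda$. If $z$ is within $\kappa'$ of some $\pm e_j$, then
$$\mathbb P(|\langle a,z\rangle|\le\tau')\le\mathbb P(|\zeta|\le2\tau')+(\kappa'/\tau')^2\le\lambda$$
for small $\kappa'$. Apply (i) with $\kappa'$ to all other $z$. ∎

The next lemma applies to copies of $\langle a,z\rangle$ for any unit $z$, since these satisfy (2) with the same $\sigma$.

**Lemma A.2.** *Let $Z\in\mathbb R^n$ have i.i.d. entries satisfying (2) and $\mathcal L(Z_1,\tau_0)\le\lambda$. For every $\lambda'>\lambda$ there is $\tau>0$, depending only on $\sigma,\tau_0,\lambda,\lambda'$, such that*
$$\mathbb P(\|U^\top Z\|\le\tau\sqrt r)\le(\lambda')^r$$
*for every $U\in\mathbb R^{n\times r}$ with orthonormal columns.*

*Proof.* We may assume $\lambda'<1$. Fix $\nu\in(\lambda,\lambda')$. Choose $\alpha>0$, depending only on $\sigma$ and $\nu-\lambda$, so that
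$$\alpha\le1/(8\sigma^2),\qquad2\alpha\,\mathbb EZ_1^4\le1,\qquad\mathbb Ee^{\alpha Z_1^2}-1\le(\nu-\lambda)/2.$$
Define the nonincreasing function
$$\chi(\ell)=\sup_b\mathbb E\exp\big(\alpha Z_1^2-\alpha(1+\ell)(Z_1-b)^2\big),\qquad\ell\ge0.$$

For large $\ell$, we use
$$\chi(\ell)\le(\nu-\lambda)/2+\lambda+e^{-\alpha\ell\tau_0^2}.$$
Thus $\chi(\ell)\le\nu$ whenever $\ell$ exceeds a constant $\ell_0\ge1$.

For $\ell\le1$, put $\alpha'=\alpha(1+\ell)$. Cauchy–Schwarz and (2) give
$$\chi(\ell)^2\le\mathbb Ee^{-2\alpha\ell Z_1^2}\cdot\sup_b\mathbb Ee^{4\alpha'bZ_1-2\alpha'b^2}\le1-\alpha\ell.$$
By monotonicity, $\chi(\ell)\le e^{-\alpha\ell/(2\ell_0)}$ for $\ell\le\ell_0$. Combining the two ranges, a sufficiently large constant $\Lambda$ satisfies
$$\chi(\ell)\le\nu^{\ln(1+\ell)/\ln(1+\Lambda)}\qquad(0\le\ell\le\Lambda).\tag{12}$$

Let $v_i^\top$ be the rows of $U$, and define
$$V_i=\Lambda^{-1}I+\sum_{j\le i}v_jv_j^\top,\qquad\ell_i=v_i^\top V_{i-1}^{-1}v_i\le\Lambda,\qquad\Psi_i(y)=e^{-\alpha y^\top V_i^{-1}y}.$$
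With $b=-v_i^\top V_{i-1}^{-1}y/(1+\ell_i)$, the Sherman–Morrison formula gives
$$\Psi_{i-1}(y+Z_iv_i)=\Psi_i(y)\exp\big(\alpha Z_i^2-\alpha(1+\ell_i)(Z_i-b)^2\big).$$
Integrate $Z_1,\dots,Z_n$ in that order. Since $\prod_i(1+\ell_i)=\det V_n/\det V_0=(1+\Lambda)^r$, inequality (12) yields
$$\mathbb Ee^{-\alpha\Lambda\|U^\top Z\|^2}\le\prod_i\chi(\ell_i)\le\nu^r.$$
Markov's inequality finishes the proof when $e^{\alpha\Lambda\tau^2}\nu\le\lambda'$. ∎

**Lemma A.3.** *Every set of compressible unit vectors contains a $\tau$-net of size at most $\exp(C\gamma r/\tau^2)$, where $C$ is an absolute constant.*

*Proof.* If $x$ is compressible, then $S=\{i:|(Ux)_i|>r^{-1/2}\}$ has at most $\gamma^2r$ elements, and $\|(Ux)_{S^c}\|\le\gamma$. For a standard Gaussian vector $g\in\mathbb R^r$, it follows that
$$\langle g,x\rangle\le\gamma\|g\|+\|(Ug)_S\|\le\gamma\|g\|+\Big(\gamma^2r\sum_i(Ug)_i^4\Big)^{1/4}.$$
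The squared row norms of $U$ are at most $1$ and sum to $r$, so $\mathbb E\sum_i(Ug)_i^4\le3r$. Hence $\mathbb E\sup_x\langle g,x\rangle\le3\sqrt{\gamma r}$.

Sudakov's inequality [10, Section 7.4] states that a $\tau$-separated set $\mathcal N$ satisfies $\tau\sqrt{\ln|\mathcal N|}\le C\,\mathbb E\max_{x\in\mathcal N}\langle g,x\rangle$. Apply it to a maximal $\tau$-separated subset. ∎

**Lemma A.4.** *For large $r$, we have $\mathbb P(X\text{ is heavy})\le e^{-cr}$, where $c=c(\zeta,\lambda)>0$. Consequently, for every $M$ there is $k_0$ such that, for large $r$ and $r\le m\le2r$, more than $k_0$ rows of $B$ are heavy with probability at most $e^{-Mm}$.*

*Proof.* Fix $\lambda'\in(\rho,\lambda)$, and let $X'$ be an independent copy of $X$. Apply Lemma A.1(i) with $z=(1,-1)/\sqrt2$, and then Lemma A.2. This gives $\mathbb P(\|X-X'\|\le4)\le(\lambda')^r$ for large $r$. By Markov's inequality and (S1),
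$$\mathbb P(X\text{ is heavy})\le(\lambda'/\lambda)^r+e^{-r}.$$
The second assertion follows from the union bound $2^me^{-crk_0}$. ∎

From here on, volume in $\mathbb R^r$ is normalized so that the unit ball has volume $1$. Put
$$\Omega=\{y\in\mathbb R^r:\|y\|\le2,\ N(y)\ge\gamma/2\}.$$

**Lemma A.5.** *There is $C_0=C_0(\zeta,\gamma)$ such that, for every $M$, all sufficiently large $r$, and all $t\in[\vartheta^r,1]$,*
$$\operatorname{vol}\{y\in\Omega:F(y,t)>C_0t\}\le e^{-Mr}.$$

*Proof.* **Reduction to fixed $b$ and $u$.** For $y\in\Omega$, the supremum defining $F$ can be restricted to $|b|\le2K\sqrt r$. The function $f_{b,u}$ is $(2/t)$-Lipschitz in $b$, and it is a positive semidefinite quadratic form in the unit vector $u$. Take a grid of mesh $t^2$ for $b$ and a $1/4$-net for $u$. This gives $e^{O(r)}$ pairs, over which $F\le2\max f_{b,u}+2t$.

Let $y=g/\sqrt r$, with $g$ standard Gaussian. Its density on $\Omega$ is at least $c^r$. It therefore suffices to prove the following for fixed $b,u$ and arbitrary $M'$: the event
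$$\{y\in\Omega,\ f_{b,u}(y,t)>Ct\}$$
has probability at most $e^{-M'r}$ for large $r$, where $C$ depends only on $\zeta$ and $\gamma$.

Put $w(X)=\mathbf 1_{\{X\text{ light}\}}(1+\langle X,u\rangle^2)$ and $\psi(\theta)=\mathbb E_X[w(X)e^{i\theta\langle X,y\rangle}]$. Then
$$f_{b,u}(y,t)=\frac t{\sqrt{2\pi}}\int_{\mathbb R}e^{-t^2\theta^2/2-i\theta b}\,\psi(\theta)\,d\theta.\tag{13}$$
We show that the integral is bounded outside the exceptional event.

**Low frequencies.** Let $\phi$ be the characteristic function of $\zeta$. Choose $s_0\in(0,1]$ with $|\phi(s)|\le e^{-s^2/4}$ for $|s|\le s_0$, and put $c_1=s_0\gamma/8$.

Let $y\in\Omega$ and $x=Uy$. At most $\gamma^2r/16$ entries of $x$ exceed $8/(\gamma\sqrt r)$ in modulus. Since $N(y)\ge\gamma/2$, the squares of the other entries sum to at least $\gamma^2/8$. Thus, for $|\theta|\le c_1\sqrt r$, the product $\prod_i|\phi(\theta x_i)|$ is at most $2e^{-\gamma^2\theta^2/32}$, even if any two factors are omitted.

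Expand $\langle X,u\rangle^2=\langle a,Uu\rangle^2$, and use $|\phi''|\le1$ and $|\phi'(s)|\le|s|$. This gives
$$\big|\mathbb E[(1+\langle X,u\rangle^2)e^{i\theta\langle X,y\rangle}]\big|\le2(2+4\theta^2)e^{-\gamma^2\theta^2/32}.$$
By Lemma A.4 and Cauchy–Schwarz, restricting to light $X$ changes the left side by at most $Ce^{-cr}$. Hence the range $|\theta|\le c_1\sqrt r$ contributes at most $C(\gamma)$ to the integral in (13), for large $r$.

**High frequencies.** The range $|\theta|\ge r/t$ contributes at most $Ce^{-r^2/2}/t\le1$. Substitute $\theta=s\sqrt r$. Cover the remaining positive values of $s$ by $O(r)$ intervals $[\Theta,2\Theta]$, where $\Theta=2^jc_1\le\sqrt r\,\vartheta^{-r}$. Such an interval contributes $\sqrt r\,\Delta_\Theta(g)$, where
$$\Delta_\Theta(g)=\int_\Theta^{2\Theta}e^{-t^2rs^2/2-i\sqrt r sb}\,\mathbb E_X\big[w(X)e^{is\langle X,g\rangle}\big]\,ds.$$
Negative frequencies give the complex conjugates. It suffices to show that $|\Delta_\Theta|\le r^{-2}$ outside an event of probability $e^{-M''r}$, for arbitrary $M''$.

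Let $k$ be a fixed even integer, and let $\epsilon_j=(-1)^j$. Expand the $k$th moment, integrate in $g$, and use $w\le2K^2r$. With independent copies $X_1,\dots,X_k$ of $X$, we obtain
$$\mathbb E|\Delta_\Theta|^k\le(2K^2r)^k\,\mathbb E\Big[\mathbf 1_{\{\text{all }X_j\text{ light}\}}\int_{[\Theta,2\Theta]^k}e^{-\|\sum_j\epsilon_js_jX_j\|^2/2}\,ds\Big].\tag{14}$$

Fix $R\ge1$ and $\nu\in(0,1)$. Let $\mathcal D$ be the event that all $X_j$ are light and $\|\sum_j\epsilon_j\omega_jX_j\|\le R\sqrt r$ for some $\omega\in[1,2]^k$. For light tuples outside $\mathcal D$ and large $r$, the integral in (14) is at most
$$\Theta^ke^{-\Theta^2R^2r/2}\le e^{-c_1^2R^2r/4}.$$

We claim that, if $k$ is large in terms of $R$ and $\nu$, then
$$\mathbb P(\mathcal D)\le C_k\nu^r.\tag{15}$$
Rounding $\omega$ to a grid of mesh $1/(kK)$ replaces $R$ by $R+1$. For a fixed grid point, $\sum_j\epsilon_j\omega_jX_j=\|\omega\|U^\top Z$, where $Z$ has i.i.d. entries satisfying (2). By (S2), $\mathcal L(Z_1,\nu/4C_1)\le\nu/2$ for large $k$. Lemma A.2 then gives $\tau>0$, independent of $k$, with $\mathbb P(\|U^\top Z\|\le\tau\sqrt r)\le\nu^r$. Taking $\sqrt k\ge(R+1)/\tau$ proves (15).

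Call an index $j$ *tied* if $X_j$ is within distance $1$ of the span of its predecessors. The untied vectors have Gram determinant at least $1$. If exactly $\ell$ indices are tied, integrating the untied variables over all real values bounds the integral in (14) by $(2\pi)^{k/2}\Theta^\ell$.

The light vectors within distance $1$ of a subspace of dimension at most $k$ are covered by $(3K\sqrt r)^k$ balls of radius $2$. Any such ball that contains a light vector has probability at most $\lambda^r$. Exposing the $X_j$ successively therefore gives
$$\mathbb P(\text{all }X_j\text{ light, exactly }\ell\text{ indices tied})\le r^{C_k}\lambda^{r\ell}.\tag{16}$$

Define $\alpha\in(0,1)$ by $\lambda^{1-\alpha}=\vartheta$. By (15) and (16), the contribution of $\mathcal D$ to (14) is at most
$$r^{C_k}\sum_{\ell=0}^k\vartheta^{-r\ell}\min\{\lambda^{r\ell},\nu^r\}\le(k+1)\,r^{C_k}\nu^{\alpha r}.$$
Markov's inequality now gives
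$$\mathbb P(|\Delta_\Theta|>r^{-2})\le r^{C_k}\big(e^{-c_1^2R^2r/4}+\nu^{\alpha r}\big).$$
Choose $R$ large and $\nu$ small, then $k$, and finally $r$ large. These choices do not affect the bound on the integral in (13). ∎

### A.2. Proof of Proposition 3.1

Take $L=\max\{8/\gamma,\ 2e^{K^2}C_0\}$. Write $\mathbb B(x,s)$ for the closed ball of radius $s$ around $x$.

**A volume bound.** Let $s\le1$, and let $S$ be a deterministic set on which $F(\cdot,s)\le Ls$. We claim that
$$\mathbb P\Big(\|B\|\le K_1\sqrt m,\ \exists x\in\mathcal K:\ \operatorname{vol}(S\cap\mathbb B(x,s))\ge(s/4)^r\Big)\le C^ms^{m'-r-k}\operatorname{vol}S,\tag{17}$$
where $C$ depends only on $L,K_1,k$.

For each $I\subset[m]$ of size $m'$, consider the restrictions to $I$ of vectors in $V$. Those of norm at most $K_1\sqrt m$ have an $s\sqrt m$-net $\mathcal N_I$ of size at most $(3K_1/s)^k$. Define
$$\Xi=\sum_I\sum_{v\in\mathcal N_I}\int_S\ \prod_{j\in I}\mathbf 1_{\{X_j\text{ light}\}}\,e^{-(\langle X_j,y\rangle-v_j)^2/2s^2}\,dy.$$
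By independence of the rows,
$$\mathbb E\,\Xi\le2^m(3K_1/s)^k(Ls)^{m'}\operatorname{vol}S.$$
On the event in (17), there are a set $I$ of light rows and a vector $v\in\mathcal N_I$ such that $\|B_Iy-v\|\le2K_1s\sqrt m$ throughout $\mathbb B(x,s)$. Hence $\Xi\ge e^{-2K_1^2m}(s/4)^r$. Markov's inequality proves (17).

**Regular vectors.** Take $s=t_*$ and $S=\{y:\|y\|\le2,\ F(y,s)\le Ls\}$. This set has volume at most $2^r$, and it contains $\mathbb B(x,s)$ for every regular $x$. Thus (17) gives (7).

**Irregular vectors.** Let $x\in\mathcal K$ be irregular. Since $F\le2$, there is a largest $t=2^jt_*$ for which some $x'\in\mathbb B(x,t)$ has $F(x',t)>Lt$. Moreover, $t<2/L\le\gamma/4$.

Put $s=2t$. Then $\mathbb B(x',t)\subset\mathbb B(x,s)\subset\Omega$. By maximality of $t$, we have $F(\cdot,s)\le Ls$ on $\mathbb B(x,s)$.

Choose $b,u$ with $f_{b,u}(x',t)>Lt$. Let $\widetilde{\mathbb E}$ denote expectation under the law of $X$ reweighted by the integrand of $f_{b,u}(x',t)$ and normalized. For $h$ in the unit ball,
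$$\frac{(\langle X,x'+th\rangle-b)^2}{2s^2}\le\frac{(\langle X,x'\rangle-b)^2}{2t^2}+\frac{\langle X,h\rangle^2}4.$$
Jensen's inequality therefore gives
$$F(x'+th,s)>Lt\exp\big(-\widetilde{\mathbb E}\langle X,h\rangle^2/4\big).$$

The reweighted law is supported on light vectors. So the average of $\widetilde{\mathbb E}\langle X,h\rangle^2$ over the unit ball is at most $K^2r/(r+2)\le K^2$. By Markov's inequality, at least half of $\mathbb B(x',t)$ lies in
$$S_s=\{y\in\Omega:\ C_0s<F(y,s)\le Ls\}.$$
In particular, $\operatorname{vol}(S_s\cap\mathbb B(x,s))\ge(s/4)^r$.

Lemma A.5 gives $\operatorname{vol}S_s\le e^{-M'r}$ for any fixed $M'$ and large $r$. Apply (17) and sum over the $O(r)$ possible dyadic values $s\in[t_*,1]$. The result is at most
$$Cr\,C^m e^{-M'r}\,t_*^{-(r+k-m')_+}.$$
Since $m\le2r$, a sufficiently large $M'$ gives (6). ∎
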